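# Error-blind priors: sharp limits to unbiased line fitting with unequal errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian straight line fit with Gaussian errors in both variables needs a prior on the true $x$ values. Bartlett & Desmond showed that a Gaussian of inferred mean and width (Marginalised Normal Regression, MNR) is asymptotically unbiased for any true values if the error bars are constant. We ask what survives, for a line of non-zero slope, when the known error bars vary and may be related to the true values.

No prior chosen independently of the error bars and the fitted parameters keeps the guarantee. Once two values of $\sigma_x^2/(\sigma_y^2+\sigma_{\rm int}^2)$ are allowed, each such prior has a design on which a fixed neighbourhood of the true parameters receives exponentially small posterior mass.

For MNR we find sharp worst cases. If the errors are independent and the error bars vary by factors $\rho_x$ and $\rho_y$, the asymptotic slope is guaranteed the correct sign if and only if $(\rho_x-1)(\rho_y-1)\le4$. Allowing correlations between points lowers this threshold to 2. With independent errors the supremum of the ratio of fitted to true slope is $(\rho_x\rho_y)^2$, and if only one of the two error bars varies the infimum is its reciprocal. Gaussian mixtures and nonparametric hyperpriors improve none of these independent-error worst cases.

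## 1. Introduction

Fitting a straight line becomes delicate when the independent variable is uncertain. Every point then brings an unknown true $x$ value, so the number of nuisance parameters grows with the sample (Neyman & Scott 1948). The usual Bayesian remedy is to draw these values from a population whose properties are inferred with the line. This may be a Gaussian (Gull 1989), a Gaussian mixture (Carroll, Roeder & Wasserman 1999; Kelly 2007) or a nonparametric distribution.

Bartlett & Desmond (2023; hereafter BD) compare such priors and recommend the single Gaussian. They prove that with constant error bars it recovers the slope, intercept and intrinsic scatter asymptotically, whatever the true $x$ distribution. They support its use for varying error bars with mock tests, and extend its likelihood to arbitrary covariance matrices.

In those tests the error bars are drawn independently of the true values. In real samples the two are often related, for example because faint objects are measured less well. The priors above are all *error-blind*: they take no account of which point has which error bar.

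It is known that this can matter. Chen (2022) shows that it degrades empirical Bayes estimates. Chen, Gu & Kwon (2025), the closest work to ours, show that regressing on such estimates needs stronger assumptions than the classical moment correction (Fuller 1987; Akritas & Bershady 1996). In other models, Robins & Ritov (1997) and Ritov et al. (2014) show that Bayesian methods which ignore a known feature of the design can fail where simple estimators succeed. To our knowledge, earlier work does not decide whether *some* error-blind prior keeps BD's guarantee, nor bound sharply how far MNR can go wrong.

We show that no error-blind prior keeps the guarantee, even if it is non-exchangeable and redesigned for each sample size. We then find the exact conditions under which MNR can reverse the sign of the slope, and sharp limits on the size of its bias. Finally, we show that more flexible hyperpriors cannot improve these worst cases.

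Section 2 gives the setup and results, and Section 3 two examples. Section 4 treats correlated errors and Section 5 concludes. The proofs are in the appendices.

## 2. The problem and the limits of its solutions

### 2.1 Setup

As in BD, tildes mark true values, hats mark fitted values and $\langle\cdot\rangle$ is an average over the $N$ points. We write $s=\sigma_{\rm int}$, $\theta=(A,B,s)$ and

$$p_i=(\sigma_x^{(i)})^2,\qquad q_i=(\sigma_y^{(i)})^2,\qquad r_i=q_i+\tilde s^2 .$$

The variances $p_i,q_i>0$ are known. Until Section 4 the observations are independent, with

$$x_{\rm o}^{(i)}\sim\mathcal N(\tilde x_i,p_i),\qquad y_{\rm o}^{(i)}\sim\mathcal N(\tilde A\tilde x_i+\tilde B,\,r_i). \tag{1}$$

We assume $\tilde A\ne0$. A *design* consists of a non-constant vector $\tilde x$ and the error bars. When $p_i\in[p_-,p_+]$ and $q_i\in[q_-,q_+]$, the allowed *spreads* are

$$\rho_x=\sqrt{p_+/p_-},\qquad \rho_y=\sqrt{q_+/q_-}.$$

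Let $\mathcal L(\theta,x)$ be the likelihood of the parameters and the latent vector $x$. An *error-blind prior* is a measure $\Pi$ on $\mathbb R^N$, finite on bounded sets, that depends neither on $\theta$ nor on which error bars the points receive. Its marginal likelihood is $m(\theta)=\int\mathcal L(\theta,x)\,\Pi({\rm d}x)$. This class includes the uniform prior, MNR, Gaussian mixtures and Dirichlet process priors. It excludes the Jeffreys prior and the profile likelihood.

For a model with hyperparameters, an *asymptotic fit* is a global maximiser of the log-likelihood averaged over the noise in Eq. 1 (cf. White 1982). For MNR, in which $x_i\sim\mathcal N(\mu,w^2)$ independently, maximum likelihood converges to the set of these fits when the design is observed repeatedly. Statements about $\hat A$ and $\hat w$ apply to every asymptotic fit.

### 2.2 Arbitrary priors

Here either $s$ is fixed at $\tilde s$, or it is inferred and $\tilde s>0$. The free components of $\theta$ have a fixed prior density, continuous and positive near the truth.

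**Theorem 1.** *Fix $\tilde\theta$ and two pairs of error variances, labelled I and II, with*

$$p_{\rm I}/r_{\rm I}\ne p_{\rm II}/r_{\rm II}. \tag{2}$$

*(a) There is a $\delta>0$ such that the following holds for all sufficiently large even $N$ and every error-blind prior. There is a design using only these pairs, with $|\tilde x_i|\le1$ and ${\rm Var}(\tilde x)\ge\delta$, for which, with probability at least $1-e^{-\delta N}$, the posterior (if proper) satisfies*

$$P\big(|\theta-\tilde\theta|\le\delta\ \big|\ x_{\rm o},y_{\rm o}\big)\le e^{-\delta N}.$$

*(b) Suppose also that $1/p+\tilde A^2/r$ is the same for both pairs. Then for any $w_0>0$ the design may instead be chosen with half the $\tilde x_i$ equal to $w_0$ and half equal to $-w_0$. Here $\delta$ depends on $w_0$.*

The constant $\delta$ is the same for all priors, and the two pairs may be arbitrarily close. Part (b) shows that the failure can occur at any signal-to-noise ratio.

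The data do determine the line on these designs. The moment estimator

$$\frac{{\rm Cov}(x_{\rm o},y_{\rm o})}{{\rm Var}(x_{\rm o})-\langle p\rangle} \tag{3}$$

recovers the slope with error of order $N^{-1/2}$.

The proof is in Appendix A. Its idea is that vanishing mean scores for both slope and intercept, on every design, would force the posterior to recover the individual $\tilde x_i$ almost without error. No estimator can do that.

For known scatter, Eq. 2 marks exactly where the trouble begins.

**Proposition 2.** *If $s$ is fixed at $\tilde s$ and $p_i/r_i$ is the same for all points, MNR has $\hat A=\tilde A$ and $\hat B=\tilde B$.*

### 2.3 Gaussian hyperprior

We now quantify the failure for MNR with all five parameters $(A,B,s,\mu,w)$ free. The derivations are in Appendix B. We begin with the sign.

**Theorem 3.** *If*

$$(\rho_x-1)(\rho_y-1)\le4, \tag{4}$$

*then $\hat w>0$ and $\hat A/\tilde A>0$ for every design and all true parameters. If Eq. 4 fails, then for any $\tilde A\neq0$ there is a design with three distinct pairs of error bars on which $\hat A/\tilde A<0$ for all sufficiently small $\tilde s$.*

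For equal spreads, the critical ratio of largest to smallest error bar is therefore 3. We next bound the size of the bias.

**Theorem 4.** *(a) If $\rho_x=1$ or $\rho_y=1$, then*

$$\frac{\hat w^2+p_-}{\hat w^2+\rho_y^2\,p_+}\ \le\ \frac{\hat A}{\tilde A}\ \le\ \frac{\hat w^2+p_+}{\hat w^2+p_-/\rho_y^2}. \tag{5}$$

*(b) For any spreads, $\hat A/\tilde A\le(\rho_x\rho_y)^2$ whenever $\hat w>0$.*

*(c) Let $w_0>0$, and suppose that $\rho_x\le3$ or that $w_0$ is sufficiently small. For either end of Eq. 5, there are designs and true parameters along which $\hat w\to w_0$ and $\hat A/\tilde A$ tends to that end. In particular, $(\rho_x\rho_y)^{\pm2}$ can be approached for any spreads.*

Eq. 5 involves only the error bars and the fitted width. For constant error bars it reduces to BD's result $\hat A=\tilde A$.

### 2.4 Gaussian mixtures and nonparametric hyperpriors

Could a richer population model do better? Let the $x_i$ be modelled as independent draws from a distribution $G$, fitted within a family $\mathcal G$. We call $\mathcal G$ *flexible* if it contains all shifts and positive rescalings of some non-degenerate distribution with finite moments of every order. Gaussian mixtures with any number of components are flexible, as is the family of all distributions.

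For a non-constant vector $\xi$, put $\alpha_i=1/p_i$ and $\beta_i=1/r_i$. Let $\xi_\alpha$ and $\xi_\beta$ be the means of $\xi$ with these weights, and define

$$R=\frac{\langle\alpha\beta\,(\xi-\xi_\alpha)(\xi-\xi_\beta)\rangle\,/\,\langle\alpha\beta\rangle}{\langle\alpha^2(\xi-\xi_\alpha)^2\rangle\,/\,\langle\alpha^2\rangle}. \tag{6}$$

**Theorem 5.** *Fix the error bars, $\xi$ and $\tilde\theta$ with $\tilde s>0$, and let $\tilde x=a\xi$. Let $\mathcal G$ be flexible, and let $\theta$ range over a compact neighbourhood of $(R\tilde A,\tilde B,\tilde s)$, however large. For each $\epsilon>0$ there is a $c>0$ such that, for all small $a>0$, every fit with $|A/\tilde A-R|\ge\epsilon$ has expected log-likelihood at least $ca^4$ below the supremum.*

Thus $\hat A/\tilde A\to R$ as $a\to0$, whatever the flexible family.

**Corollary 6.** *For every flexible family, with a sufficiently large parameter range, the ratio $\hat A/\tilde A$ can approach both $(\rho_x\rho_y)^{2}$ and $(\rho_x\rho_y)^{-2}$. It can be negative whenever Eq. 4 fails.*

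Both results are proved in Appendix C. Together with Theorems 3 and 4, they show that a single Gaussian is worst-case optimal among flexible families in three respects: the sign threshold, the largest inflation of the slope and, when only one error bar varies, the largest attenuation.

## 3. Two test cases

First, let $\sigma_y$ be constant, let $\sigma_x$ lie between 0.2 and 0.6, and suppose MNR returns $\hat w=0.5$. Eq. 5 gives

$$29/61\le\hat A/\tilde A\le61/29 .$$

Since $\rho_x=3$, neither end can be improved without more information. The slope may be wrong by a factor of 2.1 in either direction.

Second, place equal numbers of points at three positions on the line $y=x$:

| $\tilde x$ | $x$ error | $y$ error, including scatter |
|---|---|---|
| $-a$ | 1 | 4 |
| $0$ | 1 | 1 |
| $a$ | 4 | 1 |

Here $\xi_\alpha=-5/11$ and $\xi_\beta=5/11$, and Eq. 6 gives $R=-741/1984\approx-0.37$. For small fixed $a$, every flexible family therefore prefers a falling line, while Eq. 3 converges to $+1$.

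The reason is that the fitted centre of the population is pulled left by the good $x$ measurements and up by the good $y$ measurements. The points measured well in both variables then lie below and to the right of it, which the model reads as anticorrelation. This is an instance of a matrix-weighted average leaving the convex hull of its inputs (Chamberlain & Leamer 1976).

## 4. Extension to non-diagonal covariance

Now let the $x$ and $y$ errors have positive definite covariance matrices $\Sigma_x$ and $\Sigma_y$, with eigenvalues in $[p_-,p_+]$ and $[q_-,q_+]$. The $x$ errors remain independent of the $y$ errors, and the MNR prior is unchanged. Let $P$ be the orthogonal projection onto the space $\mathbf 1^\perp$ of vectors with zero mean. Define $C_x=P\Sigma_xP$ and $C_y=P\Sigma_yP$ as operators on that space.

**Theorem 7.** *(a) MNR has $\hat w>0$ and $\hat A/\tilde A>0$ for all non-constant $\tilde x$ and all true parameters if and only if*

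$$C_xC_y+C_yC_x\ \text{ is positive semidefinite}. \tag{7}$$

*Otherwise, for any $\tilde A\ne0$, some $\tilde x$ gives $\hat A/\tilde A<0$ for all small $\tilde s$.*

*(b) For $N\ge3$, Eq. 7 holds for all covariance matrices with the given spreads if and only if $(\rho_x-1)(\rho_y-1)\le2$.*

*(c) Theorem 4(a) and (b) hold whenever $\Sigma_x$ and $\Sigma_y$ commute. In particular, Eq. 5 holds if one matrix is arbitrary and the other is a multiple of the identity.*

Eq. 7 can be checked before fitting. For equal spreads, correlations reduce the critical ratio from 3 to $1+\sqrt2$. The matrix inequality behind part (b) is classical (Strang 1962; Gustafson 1968). What is new is its connection to regression through part (a).

## 5. Discussion and conclusion

BD's guarantee for arbitrary true values cannot be extended to arbitrary error bars by any error-blind prior. Among flexible hyperpriors, their single Gaussian already attains the best worst case in the three senses of Section 2.4.

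These results do not conflict with BD's mock tests. The expected MNR log-likelihood depends only on the mean and covariance of the data at each value of the error bars. If the error bars are independent of the true values, the true parameters reproduce all of these moments.

The same observation gives a remedy when the error bars take finitely many values. Giving each group its own $\mu$ and $w$ lets the true line reproduce the moments again, which removes the asymptotic bias. This follows the conditional priors of Chen (2022). More simply, a significant disagreement between MNR and Eq. 3 can serve as a warning.

Our bounds are worst cases, and typical biases may be much smaller. The extremal designs for Theorems 3–5 have weak signals or a few points of high leverage. Theorem 1 concerns the parameters jointly, and its constant is not optimised. We have not found the exact lower limit of $\hat A/\tilde A$ when both error bars vary, nor treated correlations between the $x$ and $y$ errors.

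## Appendix A. Score calculations for an arbitrary prior

We prove Theorem 1. The positive constants $K$ and $c$ may change from line to line, but never depend on $N$, $\Pi$ or the design. In Sections A.1 and A.2, $\Pi$ is a probability measure supported on $|x|\le L\sqrt N$ for a fixed $L$. Section A.3 removes this restriction.

### A.1 The mean score

Define $\tau_i=(1/p_i+\tilde A^2/r_i)^{-1}$ and

$$T_i=\tau_i\Big[\frac{x_{\rm o}^{(i)}}{p_i}+\frac{\tilde A(y_{\rm o}^{(i)}-\tilde B)}{r_i}\Big],\qquad \Delta_i=y_{\rm o}^{(i)}-\tilde Ax_{\rm o}^{(i)}-\tilde B .$$

These are independent Gaussians, with $T_i\sim\mathcal N(\tilde x_i,\tau_i)$ and $\mathbb E\Delta_i=0$. As a function of $x$,

$$\mathcal L(\tilde\theta,x)\propto\prod_i e^{-(T_i-x_i)^2/2\tau_i}.$$

Hence, at $\tilde\theta$, the posterior mean $\hat x_i$ and variance $v_i$ of $x_i$ depend on the data only through $T$. Since $v_i=\tau_i\,\partial\hat x_i/\partial T_i$, Gaussian integration by parts (Stein 1981) gives

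$$\mathbb Ev_i=\mathbb E[(T_i-\tilde x_i)\hat x_i]. \tag{A1}$$

Let $b_i=\tilde x_i-\mathbb E\hat x_i$ and $e_i=\mathbb E(\tilde x_i-\hat x_i)^2$. The derivatives of $\log m$ in $B$ and $A$ at $\tilde\theta$ are the posterior means of $\sum_i(y_{\rm o}^{(i)}-\tilde Ax_i-\tilde B)(1,x_i)/r_i$. Moreover,

$$y_{\rm o}^{(i)}-\tilde Ax_i-\tilde B=\tau_i\Delta_i/p_i+\tilde A(T_i-x_i).$$

By Eq. A1, the expectations of the two derivatives are therefore

$$S_B=\tilde A\sum_i\frac{b_i}{r_i},\qquad S_A=\tilde A\sum_i\frac{\tilde x_ib_i-e_i}{r_i}. \tag{A2}$$

### A.2 A design with a large mean score

We show that some permitted design has $\max(|S_A|,|S_B|)>\epsilon N$, for a constant $\epsilon>0$.

Group the points into $N/2$ pairs. We will use the following fact. Suppose each pair of true values is independently either $(u,u')$ or $(u',u)$, with equal probability, and is observed in Gaussian noise of fixed variance. Then every estimator has total mean squared error at least $cN$, uniformly for $|u-u'|$ in a compact subset of $(0,\infty)$. This holds because the Bayes risk is additive over pairs, and for one pair it is positive and continuous in $u-u'$.

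**Part (b).** Here $\tau_i$ is constant, so $b_i$ and $e_i$ do not depend on the assignment of error bars. Choose $\tilde x$ with pairs $\pm(w_0,-w_0)$ such that $\sum e_i\ge cN$.

Since $e_i=\tilde x_ib_i-(\tilde x_ib_i-e_i)$, one of the sequences $z_i=b_i$ and $z_i=\tilde x_ib_i-e_i$ has $\sum|z_i|\ge cN$. Assign the types according to the sign of $z_i$, and then in the opposite way. The two values of $\sum z_i/r_i$ differ by $|1/r_{\rm I}-1/r_{\rm II}|\sum|z_i|$. Equal $\tau$ and Eq. 2 imply $r_{\rm I}\ne r_{\rm II}$, so one of the two assignments has a large mean score.

**Part (a).** Label the types so that $\tau_{\rm I}\le\tau_{\rm II}$. The quantity

$$k_i=\tau_i/r_i=p_i/(r_i+\tilde A^2p_i)$$

differs between the types by Eq. 2. Let $u_0=1/\max(k_{\rm I},k_{\rm II})$.

Take any assignment with one point of each type in every pair, and let $k$ be the resulting vector. For $\epsilon\le u\le u_0$, consider two designs with $\tilde x=uk$. The *mixed* design uses this assignment, and the *pure* design gives every point type II. Suppose, for a contradiction, that all these designs have $|S_A|,|S_B|\le\epsilon N$. The constants below do not depend on $\epsilon$.

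Let $F$ be the Kullback–Leibler divergence of $\mathcal N(\tilde x,{\rm diag}\,\tau)$ from $\Pi*\mathcal N(0,{\rm diag}\,\tau)$. Its connection with estimation under a wrong prior is developed by Verdú (2010). Differentiation gives $\partial F/\partial\tilde x_i=b_i/\tau_i$. We compare $F_{\rm mix}(u)$ with $F_{\rm pure}(u)$ in four steps.

1. By Eq. A2, $F_{\rm mix}'=S_B/\tilde A$. Hence $F_{\rm mix}(u_0)\le F_{\rm mix}(\epsilon)+K\epsilon N$.

2. Adding independent noise cannot increase the divergence, so $F_{\rm pure}(u_0)\le F_{\rm mix}(u_0)$.

3. In the pure design put $E(u)=\sum e_i$. Eq. A2 gives
$$u\,\tau_{\rm II}F'_{\rm pure}(u)=\sum_i\tilde x_ib_i=E(u)+O(\epsilon N). \tag{A3}$$
Since $|b|\le K\sqrt N$, it follows that $E(\epsilon)\le K\epsilon N$.

4. With independent $Z_i\sim\mathcal N(0,1/\tau_i)$, we can write
$$F=-\mathbb E\log\int\exp\sum_i\Big[Z_i(x_i-\tilde x_i)-\frac{(x_i-\tilde x_i)^2}{2\tau_i}\Big]\,\Pi({\rm d}x).$$
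Express each mixed $Z_i$ as the pure one plus an independent centred Gaussian. Jensen's inequality under the pure posterior then gives
$$F_{\rm mix}-F_{\rm pure}\le K\sum_i(e_i+\mathbb Ev_i),$$
with the right-hand side evaluated in the pure design. Eq. A1 and Cauchy–Schwarz give $\sum\mathbb Ev_i\le\sqrt{N\tau_{\rm II}E}$. By step 3, $F_{\rm mix}(\epsilon)\le F_{\rm pure}(\epsilon)+K\sqrt\epsilon\,N$.

Steps 1, 2 and 4 imply $F_{\rm pure}(u_0)-F_{\rm pure}(\epsilon)\le K\sqrt\epsilon\,N$. Integrating Eq. A3 then yields

$$\int_{u_0/2}^{u_0}E(u)\,{\rm d}u\le K\big[\sqrt\epsilon+\epsilon\log(u_0/\epsilon)\big]N.$$

Averaged over the $2^{N/2}$ choices of $k$, the left-hand side is at least $cN$. This is a contradiction for small $\epsilon$. Every design used has $|\tilde x_i|\le1$ and ${\rm Var}(\tilde x)\ge\epsilon^2(k_{\rm I}-k_{\rm II})^2/4$.

### A.3 From the score to the posterior

Now let $\Pi$ be any error-blind prior. We work in a neighbourhood of $\tilde\theta$ where the prior density of $\theta$ is bounded above and below. We also work on the event $|y_{\rm o}|\le K\sqrt N$, which has probability at least $1-e^{-N}$.

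**Large $x$.** Obtain $\theta_1$ from $\tilde\theta$ by slightly reducing $|A|$. For $\theta$ and $\theta'$ in sufficiently small fixed balls about $\tilde\theta$ and $\theta_1$, the coefficient $A^2/(q_i+s^2)$ is smaller at $\theta'$ by a fixed amount. Therefore

$$\log\mathcal L(\theta',x)-\log\mathcal L(\theta,x)\ge c|x|^2-K\sqrt N|x|-KN.$$

Fix $L$ so that this exceeds $N$ when $|x|>L\sqrt N$, and split $m=m_{\rm in}+m_{\rm out}$ at that radius. Then $m_{\rm out}(\theta)\le e^{-N}m(\theta')$. Integrating over the two balls shows that $m_{\rm out}$ contributes posterior mass at most $Ke^{-N}$ near $\tilde\theta$. If $m_{\rm in}=0$, any permitted design completes the proof.

**Bounded $x$.** Otherwise normalise the inner part of $\Pi$, and take the design given for it by Section A.2. For a displacement $h$ of $(A,B)$, let

$$D=\log m_{\rm in}(\tilde\theta+h)-\log m_{\rm in}(\tilde\theta).$$

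Jensen's inequality gives $\mathbb ED\ge h\cdot(S_A,S_B)-K|h|^2N$. Thus $\mathbb ED\ge cN$ for a suitable $h$ of small fixed length.

As a function of the data, $D$ is $K\sqrt N$-Lipschitz, because the terms quadratic in the data cancel. A $\Lambda$-Lipschitz function of a standard Gaussian vector falls $t$ below its mean with probability at most $e^{-t^2/2\Lambda^2}$ (Boucheron et al. 2013, Theorem 5.6). So $D\ge cN$, except with probability $e^{-cN}$.

Finally, $\log m_{\rm in}$ is $KN$-Lipschitz in $\theta$. For small $\delta$ it follows that $m_{\rm in}(\theta)\le e^{-cN}m(\theta')$ whenever $|\theta-\tilde\theta|\le\delta$ and $|\theta'-\tilde\theta-h|\le\delta$. Integrating over these balls, adding the outer contribution and reducing $\delta$ proves Theorem 1. ∎

## Appendix B. Sign and bias calculations for MNR

### B.1 The expected likelihood

We work in the setting of Section 4. MNR models each true point as a Gaussian with a free mean and covariance

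$$V=\begin{pmatrix}X&Z\\Z&Y\end{pmatrix}=\begin{pmatrix}w^2&Aw^2\\Aw^2&A^2w^2+s^2\end{pmatrix},$$

which ranges over all positive semidefinite matrices. Let $\Sigma={\rm diag}(\Sigma_x,\Sigma_y)$, $W=(V\otimes I+\Sigma)^{-1}$ and $e=(0,1)^{\rm T}$. Up to a constant, the expected log-likelihood $\ell$ satisfies

$$-2\ell=-\log\det W+{\rm tr}(W\Sigma)+\tilde s^2\,{\rm tr}\,W_{yy}+\eta^{\rm T}W\eta. \tag{B1}$$

Here $\eta\in\mathbb R^{2N}$ is the true mean of the data minus the fitted mean.

The first term diverges as $V\to\infty$ and the others are non-negative, so maximisers exist. For repeated observations of the design, the average log-likelihood converges locally uniformly to $\ell$. Its maximisers stay bounded for the same reason, which justifies the limit stated in Section 2.1.

At the best mean, both components of $W\eta=(\zeta_x,\zeta_y)$ lie in $\mathbf 1^\perp$. Put $x^\circ=P\tilde x\ne0$. Projection onto $\mathbf 1^\perp$ gives

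$$(X+C_x)\zeta_x+Z\zeta_y=x^\circ,\qquad Z\zeta_x+(Y+C_y)\zeta_y=\tilde Ax^\circ, \tag{B2}$$

and $\eta^{\rm T}W\eta=x^\circ\cdot(\zeta_x+\tilde A\zeta_y)$. From now on $\ell$ is maximised over the mean.

Let $\Gamma$ be the $2\times2$ Gram matrix of $\zeta_x$ and $\zeta_y$. Then ${\rm d}\ell=\frac12{\rm tr}(\Omega\,{\rm d}V)$, where

$$\Omega=\Gamma+{\rm tr}_N\big[W\{(\tilde s^2ee^{\rm T}-V)\otimes I\}W\big]$$

and ${\rm tr}_N$ takes the trace of each $N\times N$ block. At a maximiser over the positive semidefinite cone,

$$\Omega\preceq0,\qquad \Omega V=0. \tag{B3}$$

In particular $V\ne0$, since at $V=0$ we have $\Omega\succeq\Gamma\ne0$.

**Proof of Proposition 2.** Absorb $\tilde s^2$ into $\Sigma_y$ and rescale $y$ so that $\Sigma_y=\Sigma_x$. Write $V=\omega vv^{\rm T}$ with $|v|=1$, and put $\tilde v=(1,\tilde A)^{\rm T}$. Only the last term of Eq. B1 depends on $v$, and it equals

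$$(v\cdot\tilde v)^2\,x^\circ\!\cdot(\omega+C_x)^{-1}x^\circ+(v^\perp\!\cdot\tilde v)^2\,x^\circ\!\cdot C_x^{-1}x^\circ .$$

The other terms have zero derivative at $\omega=0$, so the optimum has $\omega>0$. It follows that $v\parallel\tilde v$. The best mean then lies on the true line, where the perpendicular residuals vanish. ∎

### B.2 The sign of the slope

Reversing $Z$ changes only the sign of the off-diagonal blocks of $W$, so the first three terms of Eq. B1 are even in $Z$. The inverse of the system in Eq. B2 also has even diagonal blocks. Its upper right block is $-ZM^{-1}$, where

$$M=(Y+C_y)(X+C_x)-Z^2=\det V+YC_x+XC_y+C_yC_x .$$

Therefore

$$\ell(X,Y,Z)-\ell(X,Y,-Z)=2\tilde AZQ,\qquad Q=x^\circ\!\cdot M^{-1}x^\circ. \tag{B4}$$

At a global maximiser we must have $\tilde AZQ\ge0$. If $Z=0$ there, then $\Omega_{12}=\tilde AQ$, and Eq. B3 with $V\ne0$ forces $Q=0$. So whenever $Q\ne0$, we have $X>0$ and **$\hat A/\tilde A$ has the sign of $Q$**.

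**Proof of Theorem 7(a).** If Eq. 7 holds, the symmetric part of $M$ is positive definite, because $V\neq0$. Writing $x^\circ=Mv$ gives $Q=v\cdot Mv>0$.

Otherwise choose $v\in\mathbf 1^\perp$ with $v\cdot C_yC_xv<0$, and set $\tilde x=aC_yC_xv$. The sum of the first two terms of Eq. B1 is uniquely minimised at $V=0$. Every maximiser therefore tends to $V=0$ as $(a,\tilde s)\to0$. Then $Q/a^2\to v\cdot C_yC_xv<0$. ∎

**Proof of Theorem 7(b).** The eigenvalues of $C_x$ and $C_y$ obey the same bounds as those of $\Sigma_x$ and $\Sigma_y$. Kantorovich's inequality states that a positive definite matrix of condition number $\rho^2$ turns a vector through at most

$$\arccos\frac{2\rho}{1+\rho^2}=2\arctan\rho-\frac\pi2,$$

and that this angle is attained. The two maximal angles sum to at most $\pi/2$ exactly when $(\rho_x-1)(\rho_y-1)\le2$. In that case $C_xv\cdot C_yv\ge0$ for all $v$. Otherwise, choose matrices that turn some $v$ through these angles in opposite directions, within a plane in $\mathbf 1^\perp$. ∎

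**Proof of Theorem 3.** For diagonal errors, Eq. 7 reads

$$\langle pqv^2\rangle\ge\langle pv\rangle\langle qv\rangle\quad\text{whenever }\langle v\rangle=0. \tag{B5}$$

Choose units with $p_-=q_-=1$. If Eq. 4 holds, there is a $t>0$ with $t(\rho_x-1)\le2$ and $\rho_y-1\le2t$. Every point then satisfies

$$|t\sqrt p-\sqrt q|\le t+1\le t\sqrt p+\sqrt q,$$

that is, $|t^2p+q-(t+1)^2|\le2t\sqrt{pq}$. Hence

$$4t^2\langle pv\rangle\langle qv\rangle\le\langle(t^2p+q)v\rangle^2=\big\langle[t^2p+q-(t+1)^2]v\big\rangle^2\le4t^2\langle pqv^2\rangle .$$

If Eq. 4 fails, reduce the spreads to rational values for which it still fails, and take three groups:

| $(\sigma_x,\sigma_y)$ | Fraction of points | $v$ |
|---|---|---|
| $(\rho_x,1)$ | $\rho_x/[2(1+\rho_x)]$ | $1/\rho_x$ |
| $(1,\rho_y)$ | $\rho_y/[2(1+\rho_y)]$ | $1/\rho_y$ |
| $(1,1)$ | the remainder | $-1$ |

Then $\langle v\rangle=0$, $\langle pqv^2\rangle=1$, $\langle pv\rangle=(\rho_x-1)/2$ and $\langle qv\rangle=(\rho_y-1)/2$. This violates Eq. B5. Theorem 7(a) completes both directions. ∎

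### B.3 The size of the bias

We prove Theorem 4(a) and (b) for commuting covariances, which also gives Theorem 7(c).

Rescale $y$, reflecting if necessary, so that $\tilde A=1$. At a maximiser with $X>0$, write $A=Z/X$, $d=1-A$ and $\lambda=\tilde s^2-\hat s^2$. Abbreviate $q+\hat s^2$ to $\hat q$. Ratios of values of $\hat q$ lie in $[\rho_y^{-2},\rho_y^2]$.

Eq. B3 gives $\Omega=-\gamma nn^{\rm T}$, where $n=(-A,1)^{\rm T}$, $\gamma\ge0$ and $\gamma\hat s=0$. Let $(p_i,q_i)$ be the joint eigenvalues of the covariances, and put $D_i=\det[V+{\rm diag}(p_i,q_i)]$. In the joint eigenbasis this becomes

$$\Gamma+\lambda\sum_i\frac{f_if_i^{\rm T}}{D_i^2}+\gamma nn^{\rm T}=X\sum_i\frac{j_ij_i^{\rm T}}{D_i^2}, \tag{B6}$$

with $f_i=(-Z,\,X+p_i)^{\rm T}$ and $j_i=(\hat q_i,\,Ap_i)^{\rm T}$. If $\lambda<0$, then $\gamma=0$ and $|\lambda|\le\hat s^2$.

Subtracting the two equations in Eq. B2 gives

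$$(C_x+Xd)\,\zeta_x=(C_y+\hat s^2-Zd)\,\zeta_y. \tag{B7}$$

We obtain contradictions by pairing Eq. B6 with a quadratic form $H$ on $\mathbb R^2$. We write $H(\Gamma)$ for the trace of its matrix times $\Gamma$.

**Proof of (a).** One covariance is a multiple of the identity, so $C_x$ and $C_y$ commute. Theorem 7(a) gives $X,A>0$. By Eq. B7, $\Gamma$ is a non-negative combination of matrices $ll^{\rm T}$ with

$$l=(\hat q'-Zd,\ p'+Xd)^{\rm T},$$

where $(p',q')$ are joint eigenvalues of $C_x$ and $C_y$.

Give a vector $v$ the coordinate $t(v)=v_2/(v_1+Av_2)$. Dropping indices,

$$t(l)=\frac{p'+Xd}{\hat q'+Ap'},\qquad t(j)=\frac{Ap}{\hat q+A^2p}<\frac1A<\frac{X+p}{Ap}=t(f).$$

The difference $t(l)-t(j)$ has the sign of

$$\hat q\big[(X+p')-A(X+p\,\hat q'/\hat q)\big]+A^2pXd. \tag{B8}$$

A polynomial $\pi$ of degree at most two defines the quadratic form $H(v)=(v_1+Av_2)^2\pi(t(v))$. The value $H(n)$ is the coefficient of $t^2$ in $\pi$.

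Suppose $A$ exceeds the upper end of Eq. 5. Then $d<0$, and Eq. B8 gives $t(l)<t(j)<t(f)$ for all members of the three families.

- If $\lambda\ge0$, choose $\pi$ convex, negative on the $t(j)$ and positive on the other two families.
- If $\lambda<0$, choose $\pi$ linear, positive on the $t(l)$ and negative on the other two families.

In both cases the left side of Eq. B6 pairs to a non-negative number and the right side to a negative one. This is impossible.

Suppose instead that $A$ is below the lower end of Eq. 5. Then $0<d<1$, and every $t(j)$ is below every $t(l)$ and every $t(f)$.

- If $\lambda\ge0$, a linear $\pi$ gives the same contradiction.
- If $\lambda<0$ and every $t(l)$ is below every $t(f)$, a concave $\pi$ that is positive only on the middle family does so.

The ordering in the second case always holds when $p$ is constant. When $q$ is constant it holds if $Zd\le\hat q$, since then $t(l)\le1/A$.

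It remains to treat constant $q$ with $\lambda<0$ and $Zd>\hat q$. Take $H(v)=v_1(v_1+Av_2)$. Every $l$ has $H(l)<0$, whereas Eq. B6 and $|\lambda|\le\hat q$ give

$$H(\Gamma)=X\sum_i\frac{\hat q(\hat q+A^2p_i)-|\lambda|A^2p_i}{D_i^2}>0 .$$

This contradiction proves Eq. 5. ∎

**Proof of (b).** Now $C_x$ and $C_y$ need not commute. Suppose $A>(\rho_x\rho_y)^2$, and put $g=A-1>0$. Eq. B7 reads $\zeta_y=L_2^{-1}L_1\zeta_x$, where the symmetric operators $L_1$ and $L_2$ have spectra in

$$[a_1,b_1]=[p_--Xg,\ p_+-Xg],\qquad [a_2,b_2]=[\hat q_-+Zg,\ \hat q_++Zg].$$

Let $u_\pm=(1/a_2\pm1/b_2)/2$ and $\Lambda=\max(b_1,-a_1)$. Since $\|L_2^{-1}-u_+\|\le u_-$, the vector $\zeta_y$ lies in the ball whose diameter joins

$$(u_+a_1-u_-\Lambda)\,\zeta_x\quad\text{to}\quad(u_+b_1+u_-\Lambda)\,\zeta_x.$$

We claim that both coefficients lie in $[-k,k']$, where $k=(X+p_-)/Z$ and $k'=p_+/\hat q_-$.

If $\Lambda=-a_1$, the lower coefficient is $a_1/a_2\ge-X/Z$, and the upper is at most $u_+(b_1+Xg)\le k'$. If $\Lambda=b_1$, the upper is $b_1/a_2\le k'$, and the lower is

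$$\frac{a_1}{b_2}-u_-(p_+-p_-)\ge-\frac XZ-\frac{p_-}{2Z}.$$

Here we used $u_-\le1/(2Zg)$ and $p_+-p_-\le gp_-$. This proves the claim.

It follows that both of the forms

$$H_1(v)=(kv_1+v_2)(k'v_1-v_2),\qquad H_2(v)=v_1(k'v_1-v_2)$$

are non-negative on $\Gamma$. Both are negative on every $j_i$, because $k'\hat q_i\le\rho_y^2p_+<Ap_-$. Also $H_1(f_i)\le0$, $H_2(f_i)>0$ and $H_2(n)>0$. Thus $H_1$ contradicts Eq. B6 if $\lambda<0$, and $H_2$ does so if $\lambda\ge0$. ∎

### B.4 Sharpness

We prove Theorem 4(c). Put $N-2$ points at $\tilde x=0$, with error covariance $S_0={\rm diag}(p_0,q_0)$. Put two at $\pm\sqrt{Nt/2}$, with $S_1={\rm diag}(p_1,q_1)$. Take $\tilde s>0$.

By symmetry the best mean is $(0,\tilde B)$. As $N\to\infty$, Eq. B1 divided by $N$ converges locally uniformly to

$$-\log\det W_0+{\rm tr}[W_0(S_0+\tilde s^2ee^{\rm T})]+t\,\tilde v^{\rm T}W_1\tilde v, \tag{B9}$$

where $W_k=(V+S_k)^{-1}$ and $\tilde v=(1,\tilde A)^{\rm T}$. The minimisers stay bounded, so they accumulate at minimisers of Eq. B9.

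First set $\tilde A=0$. Up to a constant, the first two terms are twice a Gaussian divergence. This is at least the divergence of the $x$ marginals, with equality only for $Z=0$ and $Y=\tilde s^2$. The last term is at least $t/(X+p_1)$, with equality at $Z=0$. So a minimiser has $Z=0$ and $Y=\tilde s^2$, and $X$ minimises

$$\log(X+p_0)+\frac{p_0}{X+p_0}+\frac t{X+p_1}.$$

The derivative has the sign of $\psi(X)-t$, where $\psi(X)=X(X+p_1)^2/(X+p_0)^2$. In turn, $\psi'$ has the sign of

$$X^2+(3p_0-p_1)X+p_0p_1 .$$

Hence $\psi$ is strictly increasing if $p_1\le9p_0$, and choosing $t=\psi(w_0^2)$ makes $X=w_0^2$ the unique minimiser. For other $p_0,p_1$ the same holds for small $w_0$, since $\psi$ increases near zero, is positive thereafter and diverges at infinity.

For small $\tilde A\ne0$, all minimisers lie near this interior point. With $v=(1,\hat A)^{\rm T}$, they satisfy

$$t\,W_1\tilde v\tilde v^{\rm T}W_1=W_0\big(Xvv^{\rm T}-\lambda ee^{\rm T}\big)W_0 .$$

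The left side has rank one, so $\lambda=0$ and $W_1\tilde v\parallel W_0v$. Writing out the latter condition gives

$$\frac{\hat A}{\tilde A}=\frac{r_0(X+p_1)+\hat A^2p_0X}{r_0X+r_1p_0+\hat A^2p_0X}.$$

Letting $\tilde A\to0$ and then $\tilde s\to0$ gives the limit $(w_0^2+p_1)/(w_0^2+p_0q_1/q_0)$. The extreme choices of error bars give the two ends of Eq. 5, and $w_0\to0$ gives $(\rho_x\rho_y)^{\pm2}$. ∎

## Appendix C. The weak-signal limit for flexible families

### C.1 Notation

Let $S_i={\rm diag}(p_i,r_i)$, $W_i=S_i^{-1}$ and

$$\eta_i=\big(\xi_i-\xi_\alpha,\ \tilde A(\xi_i-\xi_\beta)\big)^{\rm T},$$

so that $\sum W_i\eta_i=0$. Move the origin so that observation $i$, written $z\in\mathbb R^2$, has the density $f_i$ of $\mathcal N(a\eta_i,S_i)$. We write $\mathbb E_i$ for expectation under $f_i$, and $\phi_i$ for the density of $\mathcal N(0,S_i)$.

A fitted density $f_i'$ is a mixture over $x$ of $\mathcal N(\eta,\,S_i+\nu ee^{\rm T})$, where

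$$\eta=xv+be,\qquad v=(1,A)^{\rm T},\qquad \nu=s^2-\tilde s^2 .$$

The parameters $A$, $b$ and $\nu$ are bounded. Up to a constant, the expected log-likelihood is

$$\ell=\sum_i\mathbb E_i\log(f_i'/\phi_i).$$

Give symmetric matrices the inner product $(U,U')=\sum_i{\rm tr}(W_iUW_iU')$, with norm $\|\cdot\|$. Define $V^*$ by

$$\sum_iW_iV^*W_i=\sum_iW_i\eta_i\eta_i^{\rm T}W_i .$$

Then $V^*_{11}>0$ and $V^*_{12}/V^*_{11}=R\tilde A$.

Put $T=\log(1/a)$. Functions of polynomial growth contribute $O(a^5)$ to $\mathbb E_i$ from the region $|z|>T$.

### C.2 A good fit with the limiting slope

By flexibility we may take $x=a\chi$, where $\chi$ has mean zero, variance $V_{11}^*$ and all moments finite. Choose $A=R\tilde A$, $b=0$ and $\nu=a^2(V^*_{22}-A^2V^*_{11})$.

Discarding $|\chi|>a^{-1/20}$ only lowers $f_i'$, and changes each fixed moment of $\chi$ by $O(a^5)$. Taylor expansion in $a$ then gives, uniformly on $|z|\le T$,

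$$f_i'/\phi_i\ge1+a^2h_{i2}+a^3h_{i3}+a^4h_{i4}-o(a^4).$$

Here $\phi_ih_{ik}$ is a linear combination of $k$th derivatives of $\phi_i$, so $\mathbb E_ih_{ik}=O(a^k)$. Explicitly,

$$h_{i2}=\tfrac12\big(z^{\rm T}W_iV^*W_iz-{\rm tr}\,W_iV^*\big).$$

Hence $\sum\mathbb E_ih_{i2}=\frac12a^2\|V^*\|^2$ and $\sum\mathbb E_ih_{i2}^2\to\frac12\|V^*\|^2$. For $|z|>T$ we use $\log(f_i'/\phi_i)\ge-K(1+|z|^2)$. Expanding the logarithm yields

$$\sup\ell\ge\tfrac14a^4\|V^*\|^2-o(a^4). \tag{C1}$$

### C.3 An upper bound for all other slopes

Let $|A/\tilde A-R|\ge\epsilon$, and allow *any* mixing distribution. We use a dual bound, in the spirit of Lindsay (1983). All estimates are uniform over the fits.

**Choice of test function.** The matrix $V^*$ is not in the span of $vv^{\rm T}$ and $ee^{\rm T}$. By compactness, its projection onto this span has squared norm at most $\|V^*\|^2-2c_0$, for some $c_0>0$.

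For a sufficiently small fixed $\delta>0$, perturb the projection to a matrix $U$ with $\|U\|^2\le\|V^*\|^2-c_0$ such that $\Omega=\sum W_i(V^*-U)W_i$ satisfies

$$v^{\rm T}\Omega v=-\delta,\qquad e^{\rm T}\Omega e=-\delta\,{\rm sign}\,\nu. \tag{C2}$$

For a vector $u=O(a^2)$ to be chosen, define

$$g_i=g_i^0+u^{\rm T}W_iz,\qquad g_i^0=\tfrac12a^2\big(z^{\rm T}W_iUW_iz-{\rm tr}\,W_iU\big),$$

and put $h_i=\log(f_i/\phi_i)-g_i$.

For $|z|\le T$, apply $\log t\le te^{-g_i}-1+g_i$ with $t=f_i'/\phi_i$. Elsewhere use $\log(f_i'/\phi_i)\le K(1+|z|^2)$. This gives

$$\ell\le\sum_i\int_{|z|\le T}e^{h_i}f_i'\,{\rm d}z-N+\sum_i\mathbb E_ig_i+O(a^5). \tag{C3}$$

The right side is linear in the mixing distribution, so it suffices to bound each mixture component.

**Components with $|\eta|\le2T$.** Their contribution to the first sum is at most

$$\Phi(\eta,\nu)=\sum_i\mathbb E_{\mathcal N(\eta,\,S_i+\nu ee^{\rm T})}\,e^{h_i}.$$

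We have $\nabla h_i=aW_i\eta_i+O(a^2(1+|z|))$ and $\nabla^2h_i=-a^2W_iUW_i$, while $e^{h_i}\to1$ in mean square uniformly over this range. The Hessian of $\Phi$ in $\eta$ is therefore $a^2[\Omega+o(1)]$. Also $\partial_\nu\Phi=\frac12\partial^2_{\eta_2}\Phi$, by the heat equation. Thus

$$\Phi(\eta,\nu)=\Phi(0,0)+\eta\cdot\nabla\Phi(0,0)+\tfrac12a^2\big(\eta^{\rm T}\Omega\eta-\delta|\nu|\big)+o(a^2)\big(|\eta|^2+|\nu|\big).$$

Let $u^0=\sum\mathbb E_i[W_izg_i^0]$. This is $O(a^3)$, because odd moments vanish under $\phi_i$. Using $\sum W_i\eta_i=0$, we find

$$\nabla\Phi(0,0)=\sum_i\mathbb E_i[W_ize^{-g_i}]=-u^0-\Big(\sum_iW_i\Big)u+O(a^4).$$

Choose $u$ so that $(\sum W_i)u=K_1a^2b\,(-A,1)^{\rm T}-u^0$, where $K_1$ is a large constant. The linear term in the expansion is then $-K_1a^2b^2+O(a^4|\eta|)$.

By Eq. C2, the form $\frac12\eta^{\rm T}\Omega\eta-K_1b^2$ is uniformly negative definite in $(x,b)$ for large $K_1$. Since $a^4|\eta|\le a^5+a^3|\eta|^2$, the error terms are absorbed, leaving

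$$\Phi(\eta,\nu)\le\Phi(0,0)-ca^2b^2+O(a^5). \tag{C4}$$

**Components with $|\eta|>2T$.** For small $a$, we have $e^{h_i}\le2$ on $|z|\le T$. These components therefore contribute $o(1)$ to the first sum in Eq. C3. As $\Phi(0,0)\to N$, their contribution is also bounded by the right side of Eq. C4.

**Conclusion.** The remaining terms of Eq. C3 combine with $\Phi(0,0)$ to give

$$\sum_i\mathbb E_i\big[e^{-g_i}-1+g_i\big]=\tfrac14a^4\|U\|^2+O(a^4b^2+a^5).$$

The term $-ca^2b^2$ in Eq. C4 absorbs $O(a^4b^2)$. Hence

$$\ell\le\tfrac14a^4\big(\|V^*\|^2-c_0\big)+O(a^5).$$

Comparison with Eq. C1 proves Theorem 5. ∎

### C.4 The worst cases

We prove Corollary 6. For the arrangement of Section B.4, Eq. 6 gives $R\to p_1r_0/(p_0r_1)$ as $N\to\infty$. With extreme error bars and $\tilde s\to0$, this approaches $(\rho_x\rho_y)^{\pm2}$.

For the sign, note that the vector with entries $\alpha_i(\xi_i-\xi_\alpha)$ is $C_x^{-1}P\xi$. The corresponding vector for $\beta$ is $(C_y+\tilde s^2)^{-1}P\xi$, and $R$ has the sign of their scalar product.

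If Eq. 4 fails, take $v$ from the proof of Theorem 3 and put $\xi=C_yC_xv$. As $\tilde s\to0$, the scalar product tends to $v\cdot C_yC_xv<0$. So $R<0$ for small $\tilde s>0$, and Theorem 5 gives both conclusions. ∎
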